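# A Square-Root Outlier Threshold for t-Process Regression with Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Process regression with independent Student-t errors is a standard remedy for outliers. We determine how many outliers it withstands when there are $N$ observations, each curve has a fixed number of points, and the working error law is fixed and wider than the true one. For an equally spaced design and any mixture of stationary Gaussian process priors, every mean squared rate between $\log N/N$ and $N^{-1/2}$ given by the usual prior mass condition survives the adversarial replacement of $c\sqrt N$ curves. For Gaussian noise and periodic Matérn-type kernels, we obtain the exact order of the risk over Sobolev balls of smoothness $s>1/2$, up to the Sobolev order of the kernel. The t-process prior attains the rate $N^{-2s/(2s+1)}$ adaptively with $c\sqrt N$ outlying curves, and its risk jumps to order $N^{-1/2}$ with $C\sqrt N$ of them. No estimator can adapt beyond order $\sqrt N$. A Gaussian process prior with a suitable fixed amplitude has no such jump, and it is minimax for every number of outliers if the amplitude is tuned to that number and to $s$.

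## 1. Introduction

Suppose that $J$ curves share a regression function $f_0$ and that each is observed at $n$ points,
$$
y_{jl}=f_0(x_{jl})+\xi_{jl},\qquad j=1,\dots,J,\quad l=1,\dots,n. \tag{1}
$$
In Gaussian process (GP) regression with fixed hyperparameters, the predictive mean is linear in the responses, so one corrupted curve can move it arbitrarily far. The joint error t-process (TP) models of Shah et al. (2014) and Wang, Shi and Lee (2017) have the same predictive mean. Wang, Noh, Lee and Shi (2017) therefore gave the regression function and each error curve separate random scales. For $n=1$, their errors yield the Student-t likelihood of Neal (1997) and Jylänki et al. (2011).

The theory of these models says little about contaminated data. Wang, Noh, Lee and Shi (2017) studied information consistency on clean data, following Seeger et al. (2008), and examined robustness numerically. Results on outlier rejection and bounded influence send some responses to infinity in a fixed sample (O'Hagan, 1979; Gagnon and Hayashi, 2023; Altamirano et al., 2024). The adaptation results of van der Vaart and van Zanten (2009) and Szabó et al. (2013) assume clean data. Rates with corrupted responses are available for other procedures, such as local Huber estimators (Zhao and Wan, 2024) and smoothing splines (Moradi et al., 2025).

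This paper asks how many arbitrary curves an independent error model can absorb without losing its rate of convergence. There are two difficulties. The likelihood is not log-concave, so the posterior can abandon good observations at a logarithmic cost. The outliers also influence the kernel hyperparameters, and can thus spoil the fit far from where they occur.

We take $n$ fixed, $N=nJ$, and a fixed working error law wider than the true one. The main findings are as follows.

* On an equally spaced design, every mixture of stationary GP priors tolerates $c\sqrt N$ outlying curves, for mean squared rates between $\log N/N$ and $N^{-1/2}$. Only a prior mass condition is imposed on the hyperprior (Theorem 1).
* For Gaussian noise and Sobolev classes, no estimator tolerates a larger order of outliers, and adaptation to smoothness already fails at $C\sqrt N$ (Theorem 2).
* For Gaussian noise and periodic Matérn-type kernels, we find the risk on both sides of the threshold, including logarithmic factors. Above it, the heavy-tailed TP prior is polynomially less robust than a GP prior whose amplitude is fixed at the optimal order for clean data (Theorem 3).

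To our knowledge, these are the first convergence rates for Student-t process regression under adversarial contamination. The lower bound in Theorem 2 uses the two-point method of Chen et al. (2016). Related rates and failures of adaptation occur in contaminated density estimation (Liu and Gao, 2019; Uppal et al., 2020).

Section 2 gives the model and the conditions. Section 3 treats general priors, Section 4 gives exact rates, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Independent error models under contamination

### 2.1. Posterior distribution and risk

We identify a function with the vector of its values at the $N$ design points. These points may be divided among the curves in any way. We write $\|\cdot\|$ for the Euclidean norm and $f_{(j)}\in\mathbb R^n$ for the block of $f$ belonging to curve $j$.

In the working model, the $j$th error vector is $N(0,r_j\phi I_n)$ given $r_j$, and the $r_j$ are independent inverse gamma variables $\mathrm{IG}(\nu_1,\nu_1-1)$. Choose the unit of the response so that $2(\nu_1-1)\phi=1$. The working error density is then
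$$
t(u)\propto(1+\|u\|^2)^{-\alpha},\qquad \alpha=\nu_1+n/2 .
$$
Our results hold for any fixed $\alpha>n/2$.

The prior $\Pi$ is independent of the errors and is an arbitrary Gaussian mixture,
$$
f\mid\theta\sim\Pi_\theta=N(0,K_\theta),\qquad \theta\sim\pi .
$$
A degenerate $\pi$ gives the GP-TP model of Wang, Noh, Lee and Shi (2017), and an inverse gamma amplitude gives their TP-TP model. The parameter $\theta$ may also contain length scales or smoothness indices. The posterior is
$$
\Pi(d\theta,df\mid y)\propto\prod_{j=1}^J t(y_{(j)}-f_{(j)})\,\Pi(d\theta,df).
$$

Data are generated from (1). An adversary, who sees the data and may randomize, then replaces the responses of at most $q$ curves by arbitrary values. Taking suprema over all such adversaries, define
$$
R_q(\hat f,f_0)=\sup\frac1N E\|\hat f-f_0\|^2,\qquad
R_q(\Pi,f_0)=\sup\frac1N E\int\|f-f_0\|^2\,\Pi(df\mid y).
$$
The predictive mean has risk at most $R_q(\Pi,f_0)$. The pointwise posterior median $\tilde f$ has risk at most $2R_q(\Pi,f_0)$.

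### 2.2. Conditions

For a covariance matrix $K$, put $\gamma(K)=\log|I+K|$, and write $\gamma_\theta=\gamma(K_\theta)$. This is the quantity that governs information consistency. Call $K$ *$v$-balanced* if
$$
\gamma(K)-\gamma(K_{S^cS^c})\le v|S|\qquad\text{for all }S\subset\{1,\dots,N\}.
$$
In words, deleting observations loses at most $v$ units of information per observation. We use two conditions.

**(A)** The true error vectors $\xi_{(j)}$ are independent copies of a symmetric vector $\xi$, and for some $\lambda>0$,
$$
E\{t(\xi-u)/t(\xi)\}\le(1+\|u\|^2)^{-n\lambda}\qquad\text{for all }u\in\mathbb R^n .
$$

**(B)** There is $B\ge1$ such that for all $\theta,\theta'$ one can measurably choose a matrix $K\succeq K_\theta+K_{\theta'}$ that is $v$-balanced with $v=B\{\gamma_\theta+\gamma_{\theta'}+\log(2N)\}/N$.

**Proposition 1.**

*(a) Condition (A) holds if $\xi$ has density $t(u)g(\|u\|)$, where $g$ is nonincreasing and $g(r)=O(r^{-\delta})$ as $r\to\infty$ for some $\delta>0$. This includes $N(0,\sigma^2I_n)$ with $0<\sigma^2\le1/(2\alpha)$.*

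*(b) Condition (B) holds with $B=1$ if all $K_\theta$ are invariant under one transitive group of permutations of the observations. This includes stationary periodic kernels on a regular grid in any dimension.*

*(c) Condition (B) holds with an absolute constant $B$ if the design is $x_i=i/N$ and each kernel is a stationary kernel plus a nonnegative multiple of the linear kernel $xx'$.*

**Remark 1.** For Gaussian noise, (A) can be met once an upper bound on the noise level is known. It is a quantitative form of the central condition of Grünwald and Mehta (2020). Part (c) includes the kernel family of Wang, Noh, Lee and Shi (2017) with one covariate.

## 3. Robustness for general priors

**Theorem 1.** *Under (A) and (B), there are positive constants $c,C,N_0$, depending only on $n,\alpha,\lambda,B$, with the following property. Suppose that $N\ge N_0$, $\log(2N)\le D\le\sqrt N$, and*
$$
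\Pi\big(\|f-f_0\|^2\le D,\ \|f-f_0\|_\infty\le D/\sqrt N\big)\ge e^{-D}. \tag{2}
$$
*Then*
$$
R_q(\Pi,f_0)\le CD/N\qquad\text{for every }q\le c\sqrt N .
$$

The usual prior mass condition $\Pi(\|f-f_0\|_\infty\le\varepsilon)\ge e^{-N\varepsilon^2}$ implies (2) with $D=N\varepsilon^2$. Prior mass bounds proved for clean data can therefore be used directly.

**Corollary 1.** *Assume (A), and let $x_i=i/N$. Let $f$ be Gaussian with kernel $r_0[\exp\{-\zeta^2(x-x')^2\}+xx']$ given $(r_0,\zeta)$, where $r_0$ is inverse gamma and $\zeta$ is an independent gamma variable. If $f_0\in C^s[0,1]$ with $s>1/2$, then uniformly in $q\le c\sqrt N$,*
$$
R_q(\Pi,f_0)=O\big\{(\log^2N/N)^{2s/(2s+1)}\big\}.
$$

**Remark 2.** The square root has a simple source. Outliers raise the log-likelihood ratio of $f$ to $f_0$ by at most a multiple of $q\log(1+\|f-f_0\|_\infty)$. Lemma 1, a Remez-type inequality, shows that a tall peak requires a poor fit at many points, a large $\gamma_\theta$, or an unlikely draw from the prior. Each has a cost in the posterior, and the gain from the outliers is at most of order $q/\sqrt N$ times the total cost. This holds for all $\theta$ simultaneously.

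## 4. Exact rates for Matérn-type kernels

In this section the design is $x_i=i/N$ on the circle, and $\xi\sim N(0,\sigma^2I_n)$ with $0<\sigma^2\le1/(2\alpha)$. Let $\psi_1,\dots,\psi_N$ be the real orthonormal Fourier basis of $\mathbb R^N$, where $\psi_l$ has frequency $\lfloor l/2\rfloor$.

Let $K^\circ$ be a circulant covariance matrix whose eigenvalue at $\psi_l$ lies between two fixed positive multiples of $Nl^{-a}$, where $a>1$. The periodic Matérn kernel of smoothness $\nu$ has this property with $a=2\nu+1$. For $1/2<s\le a/2$, define
$$
\mathcal S_s=\Big\{f:\sum_{l}l^{2s}\langle f,\psi_l\rangle^2\le N\Big\},\qquad k_s=N^{1/(2s+1)}.
$$
We compare two kinds of prior.

* **GP-TP model:** $\Pi_k=N(0,N^{-1}k^aK^\circ)$. Here $k$ is the effective dimension, and $k=k_s$ is optimal for clean data.
* **TP-TP model:** under $\Pi_{\rm TP}$, $f\mid r_0\sim N(0,r_0K^\circ)$ and $r_0\sim\mathrm{IG}(\nu_0,\nu_0-1)$, with $\nu_0>1$ fixed. This prior uses neither $s$ nor $q$.

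Throughout, $N$ is sufficiently large, and $\asymp$ denotes equality up to positive factors independent of $N$ and $q$.

### 4.1. Limits for all estimators

**Theorem 2.** *In the setting of this section:*

*(a) For $0\le q\le N$,*
$$
\inf_{\hat f}\sup_{f_0\in\mathcal S_s}R_q(\hat f,f_0)\asymp N^{-2s/(2s+1)}+(q/N)^{4s/(2s+1)}.
$$
*The posterior under $\Pi_k$ attains this rate when $k=\min(N,N^2/q^2)^{1/(2s+1)}$.*

*(b) For every $M$ there is $C_M$ such that any estimator with $\sup_{\mathcal S_s}R_0(\hat f,f_0)\le MN^{-2s/(2s+1)}$ satisfies*
$$
R_q(\hat f,0)\ge c\,(q/N)^{4s/(2s+1)}\qquad\text{for }C_M\sqrt N\le q\le N .
$$

By (a), the clean rate is lost when $q/\sqrt N\to\infty$. By (b), an estimator that is rate optimal for one smoothness level cannot be rate optimal for any higher level in the presence of $C_M\sqrt N$ outliers.

### 4.2. Risk of the TP-TP and GP-TP models

Write $\mathcal R_q(\Pi)=\sup_{f_0\in\mathcal S_s}R_q(\Pi,f_0)$.

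**Theorem 3.** *In the setting of this section, let $q\le N/\log^2N$. There are constants $c>0$ and $C>1$ such that*
$$
\mathcal R_q(\Pi_{\rm TP})\asymp
\begin{cases}
N^{-2s/(2s+1)}, & q\le c\sqrt N,\\[4pt]
\dfrac qN\Big(\dfrac{q^2}{N}\Big)^{a}\log^{a+1}\Big(\dfrac{q^2}N\Big), & q\ge C\sqrt N .
\end{cases}
$$
*For the GP prior,*
$$
\mathcal R_q(\Pi_{k_s})\asymp
\begin{cases}
N^{-2s/(2s+1)}\Big(1+\dfrac{q^2}N\Big), & q\le N/k_s,\\[6pt]
\dfrac qN\Big(\dfrac{qk_s}{N}\Big)^{a}\log\Big(\dfrac{e\,qk_s}N\Big), & q\ge N/k_s .
\end{cases}
$$
*The worst-case risk of the pointwise posterior median has the same order in each case.*

**Remark 3.** The TP-TP model thus adapts to smoothness under the largest order of contamination that permits adaptation. Increasing $q$ by a constant factor then raises its risk from $N^{-2s/(2s+1)}$ to $N^{-1/2}$, because the outliers persuade the posterior to enlarge $r_0$.

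For example, take the Matérn-$3/2$ kernel and $s=2$. Both models have risk of order $N^{-4/5}$ for $q\le c\sqrt N$. At $q\asymp N^{5/9}$, the GP-TP risk is of order $N^{-31/45}$, while the TP-TP risk diverges.

## 5. Concluding remarks

Under our conditions, independent heavy-tailed errors protect process regression against order $\sqrt N$ arbitrary curves. Heavy tails in the prior serve a different purpose: they provide adaptation, and beyond the threshold they reduce robustness.

The results concern the exact posterior and the loss at the design points. They do not cover the h-likelihood approximation, a growing number of points per random scale, an estimated error scale, or true errors that follow the working t law exactly. For irregular designs, (B) must be checked separately. The transition is located up to a constant factor, and its exact position remains open.

## Appendix

The constants $c,C$ may change from line to line. Write
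$$
h=f-f_0,\qquad H=\|h\|_\infty,\qquad \Lambda=\Lambda(h)=\sum_{i=1}^N\log(1+h_i^2).
$$
The function $x/\log(1+x)$ is increasing and is at most $1+x$, so
$$
\|h\|^2\le\frac{H^2}{\log(1+H^2)}\,\Lambda\le(1+H^2)\Lambda. \tag{A.1}
$$
We use the standard facts that $\gamma$ is increasing and subadditive on covariance matrices.

**Proof of Proposition 1.** (a) Write $g(r)=\mu((r,\infty))$ almost everywhere, where $\mu$ is a nonzero measure on $(0,\infty)$. The expectation in (A) equals
$$
M(u)=\int t(y-u)g(\|y\|)\,dy=\int F_r(u)\,\mu(dr),\qquad F_r(u)=\int_{\|y\|<r}t(y-u)\,dy .
$$
Each $F_r$ is smooth and radial, and is nonincreasing in $\|u\|$ by Anderson's inequality. By the divergence theorem, its Laplacian at $0$ is the flux of $\nabla t$ through the sphere of radius $r$, which is negative. Hence $F_r(0)-F_r(u)\ge c\min(\|u\|^2,1)$, uniformly for $r$ in a compact subinterval of $(0,\infty)$ of positive $\mu$-measure. Since $M(0)=1$,
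$$
M(u)\le1-c\min(\|u\|^2,1).
$$
For large $\|u\|$, splitting the integral at $\|y\|=\|u\|/2$ gives $M(u)\le g(\|u\|/2)+C\|u\|^{n-2\alpha}$. The two bounds imply (A) for small $\lambda$. For Gaussian errors, $g(r)\propto e^{-r^2/(2\sigma^2)}(1+r^2)^\alpha$, which is nonincreasing when $\sigma^2\le1/(2\alpha)$.

(b) Let $Y\sim N(0,I+K)$. Adding a point $i$ to a set $A$ increases $\gamma(K_{AA})$ by $\log\operatorname{Var}(Y_i\mid Y_A)$. This increment is nonnegative and decreases as $A$ grows. Given an ordering of all the points, let $\Delta_i$ be the increment of $i$ over its predecessors. Adding the points of $S$ to $S^c$ in this order gives
$$
\gamma(K)-\gamma(K_{S^cS^c})\le\sum_{i\in S}\Delta_i,\qquad \sum_{i=1}^N\Delta_i=\gamma(K). \tag{A.2}
$$
Take $K=K_\theta+K_{\theta'}$ and average over the images of one ordering under the group, as in the proof of Han's entropy inequality. Each $\Delta_i$ has average $\gamma(K)/N\le(\gamma_\theta+\gamma_{\theta'})/N$, which proves (b).

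(c) First let $K$ be a Toeplitz covariance matrix. Let $d_l$ be the increment from adding a point at either end of an interval of $l$ points, so that $\sum_{l=0}^{N-1}d_l=\gamma(K)$. If the points are ordered by their distance from $i_0$, then $\Delta_i\le d_{|i-i_0|}$. Averaging (A.2) over $i_0$ shows that $K$ is $2\gamma(K)/N$-balanced.

In general, $K_\theta+K_{\theta'}=K'+rxx^T$, with $K'$ a Toeplitz covariance matrix, $r\ge0$ and $x=(i/N)_i$. Put $\delta^4=1/\{N^2(1+r)\}$. Since $|x_i-\sin(\delta x_i)/\delta|\le\delta^2$,
$$
rxx^T\preceq K'':=2r\delta^{-2}\big(\cos\delta(x_i-x_l)\big)_{i,l}+2rN\delta^4I .
$$
The cosine matrix has rank at most two, so $\gamma(K'')\le C\log(2N)+C\log(1+r)$. Both $\gamma(K')$ and $\log(1+r)\le\gamma(rxx^T)$ are at most $\gamma_\theta+\gamma_{\theta'}$. The Toeplitz matrix $K'+K''$ therefore satisfies (B). ♯

**Lemma 1.** *Let $K$ be $v$-balanced with $v>0$, and put $Q=(I+K)^{-1}$ and $\Sigma=I-Q$. Then $\Sigma_{ii}\le v$, every row of $\Sigma$ has norm at most $\sqrt v$, and every $h\in\mathbb R^N$ satisfies*
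$$
\log(1+\|h\|_\infty)\le6\{v\Lambda(h)+\|Qh\|_\infty^2\}^{1/2}.
$$

**Proof.** Jacobi's identity for complementary minors gives
$$
|Q_{SS}|=|I+K_{S^cS^c}|/|I+K|\ge e^{-v|S|}.
$$
All eigenvalues of $Q_{SS}$ lie in $(0,1]$, so the smallest is at least $e^{-v|S|}$. Taking $S=\{i\}$ gives $\Sigma_{ii}\le v$. The bound on the rows follows from $\Sigma^2\preceq\Sigma$.

Let $h\ne0$, and put
$$
x=\{v\Lambda(h)+\|Qh\|_\infty^2\}^{1/2},\qquad S=\{i:\log(1+h_i^2)>x\}.
$$
Then $v|S|\le v\Lambda/x\le x$. By (A.1), $\|h_{S^c}\|^2\le e^x\Lambda$, so $\sqrt v\|h_{S^c}\|\le xe^{x/2}$. In the identity
$$
Q_{SS}h_S=(Qh)_S+\Sigma_{SS^c}h_{S^c},
$$
each entry on the right is thus at most $2xe^{x/2}$ in absolute value. Hence
$$
\sqrt v\|h_S\|\le e^{v|S|}\sqrt{v|S|}\cdot2xe^{x/2}\le2xe^{2x}.
$$
Finally, $h=Qh+\Sigma h$ gives $\|h\|_\infty\le x+\sqrt v\|h\|\le4xe^{2x}$, and $1+4xe^{2x}\le e^{6x}$. ♯

**Lemma 2.** *For each $\lambda>0$ there is $\beta>0$ such that, for every $K$ and $f_0$, a vector $f\sim N(0,K)$ satisfies $Ee^{-\lambda\Lambda(f-f_0)}\le e^{-\beta\gamma(K)}$.*

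**Proof.** Let $G$ be diagonal, with independent gamma entries $G_i$ of shape $\lambda$ and rate one. Then $e^{-\lambda\Lambda(h)}=E_Ge^{-h^TGh}$. Put $\beta_0=\min(\lambda,1)/2$. Gaussian integration and $|I+2GK|\ge1$ give
$$
Ee^{-\lambda\Lambda}\le E_G|I+2GK|^{-1/2}\le E_G|I+2GK|^{-\beta_0}.
$$
Choose $t_0\in(0,1]$ with $E(2G_1/t_0)^{-\beta_0}\le1$. The function $u\mapsto\log|I+\operatorname{diag}(e^{u_i})t_0K|$ is convex, since expansion in principal minors expresses it as the logarithm of a nonnegative combination of exponentials. Its partial derivatives at $0$ are $p_i=\{t_0K(I+t_0K)^{-1}\}_{ii}\in[0,1]$. Therefore
$$
|I+2GK|\ge e^{\gamma(t_0K)}\prod_i(2G_i/t_0)^{p_i}.
$$
Jensen's inequality gives $E(2G_i/t_0)^{-\beta_0p_i}\le1$, and concavity gives $\gamma(t_0K)\ge t_0\gamma(K)$. Take $\beta=\beta_0t_0$. ♯

Below, $\mathbb E$ is the expectation over the contaminated data and a posterior draw of $(\theta,f)$. Call $W=W(\theta,f)$ *admissible* if $\int e^{W^2/4}d\Pi_\theta\le2N$ for all $\theta$. This holds if, under each $\Pi_\theta$, $W$ is the largest absolute value of $N$ centred normal variables with variances at most one. The next proof uses the prior mass method of Zhang (2006).

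**Lemma 3.** *Under (A), there are $C_0,C_1\ge1$ and $\eta\in(0,1)$, depending only on $n,\alpha,\lambda$, with the following property. Let $W$ be admissible, $T=\Lambda+\gamma_\theta+W^2$ and $D\ge\log(2N)$. Suppose that*

*(i) $\Pi(\|h\|^2\le D,\ qH\le D)\ge e^{-D}$;*

*(ii) $C_0\,q\log(1+H)\le\eta T+D$, $\Pi$-almost surely.*

*Then, for every adversary, $T\le C_1D+V$, where $V\ge0$ and $\mathbb Ee^{\eta V/2}\le2$.*

**Proof.** Put $\rho(u)=\alpha\log(1+\|u\|^2)$ and $C_0=\max(4\alpha\sqrt n,\ \alpha+\alpha^2/2)$. Let $\ell(h)$ and $\ell^0(h)$ be the working log-likelihood ratios of $f$ to $f_0$, for the contaminated and clean data respectively.

The function $(1+\|u\|^2)^{1/2}$ is 1-Lipschitz and at least one. Thus $|\rho(y-u)-\rho(y)|\le2\alpha\log(1+\|u\|)$, and for every adversary
$$
|\ell(h)-\ell^0(h)|\le C_0\,q\log(1+H).
$$
Moreover,
$$
Ee^{\ell^0(h)}\le e^{-\lambda\Lambda(h)},\qquad Ee^{-\ell^0(h)}\le e^{C_0\|h\|^2}.
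$$
The first inequality follows from (A). The second follows from Taylor's formula, symmetry of the errors, and the bounds $\|\nabla\rho\|\le\alpha$ and $\nabla^2\rho\preceq2\alpha I$.

Let $\eta=\min(\lambda/4,\beta/4,1/16)$, $U=\int e^{\ell+\eta T}d\Pi$ and $Z=\int e^\ell d\Pi$. By (ii), the Cauchy–Schwarz inequality under each $\Pi_\theta$, and Lemma 2,
$$
EU\le e^D\int e^{-\lambda\Lambda/2+\beta\gamma_\theta/2+W^2/8}\,d\Pi\le e^D\sqrt{2N}\le e^{2D}.
$$
Restricting $Z$ to the set in (i) and applying Jensen's inequality gives $EZ^{-1}\le e^{(1+2C_0)D}$. Consequently
$$
\mathbb Ee^{\eta T/2}\le E(U/Z)^{1/2}\le(EU\cdot EZ^{-1})^{1/2}\le e^{(2+C_0)D}.
$$
Take $C_1=2(2+C_0)/\eta$ and $V=(T-C_1D)_+$. ♯

**Proof of Theorem 1.** Let $\mathcal A$ be the event in (2), and choose $\theta_0$ with $\Pi_{\theta_0}(\mathcal A)\ge e^{-D}$. Since
$$
e^{-3D/2}\le\int e^{-\|h\|^2/2}d\Pi_{\theta_0}\le e^{-\gamma_{\theta_0}/2},
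$$
we have $\gamma_{\theta_0}\le3D$. For each $\theta$, condition (B) therefore gives a $v$-balanced matrix $K\succeq K_\theta+K_{\theta_0}$ with $v=B(\gamma_\theta+4D)/N$.

Define $Q$ and $\Sigma$ as in Lemma 1. Under both $\Pi_\theta$ and $\Pi_{\theta_0}$, the covariance of $Qf$ is at most $QKQ\preceq\Sigma$. Its coordinates have variance at most $v$, so $W=\|Qf\|_\infty/\sqrt v$ is admissible.

Fix $i$. Since $\Pi_{\theta_0}(|(Qf)_i|>2\sqrt{vD})\le e^{-2D}$, some $f'\in\mathcal A$ has $|(Qf')_i|\le2\sqrt{vD}$. Also, as $Q=I-\Sigma$ and $v\ge D/N$,
$$
|\{Q(f'-f_0)\}_i|\le D/\sqrt N+\sqrt{vD}\le2\sqrt{vD}.
$$
Thus $\|Qf_0\|_\infty\le4\sqrt{vD}$. With $C_2=70\sqrt B$, Lemma 1 yields
$$
\log(1+H)\le6\{v(\Lambda+2W^2+32D)\}^{1/2}\le C_2(T+D)/\sqrt N. \tag{A.3}
$$
If $q\le\eta\sqrt N/(C_0C_2)$, both hypotheses of Lemma 3 hold. By (A.1), (A.3) and $D\le\sqrt N$,
$$
\|h\|^2\le T\exp\{2C_2(T+D)/\sqrt N\}\le C(D+V)\exp(2C_2V/\sqrt N).
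$$
Once $2C_2/\sqrt N\le\eta/4$, the expectation is at most $CD$. ♯

**Proof of Corollary 1.** Write $f(x)=\sqrt{r_0}\{G(\zeta x)+Zx\}$, where $G$ is a squared exponential GP and $Z$ is standard normal. Let $\varepsilon_N=(\log^2N/N)^{s/(2s+1)}$. By Theorem 3.1 of van der Vaart and van Zanten (2009), for each $g\in C^s[0,1]$ there is an integer $M$ such that
$$
P\{\|G(\zeta\,\cdot)-g\|_\infty\le M\varepsilon_N\}\ge e^{-M^2N\varepsilon_N^2}\qquad\text{for all }N\ge M.
$$
Apply this to $g(x)=f_0(x)/\sqrt{r_0}-Zx$, for each fixed $r_0\in[1,2]$ and $Z\in[-1,1]$. By countable additivity, one value of $M$ works for a set of $(r_0,Z)$ of positive probability. Hence (2) holds with $D=CN\varepsilon_N^2$, which is $o(\sqrt N)$ since $s>1/2$. Now use Proposition 1(c) and Theorem 1. ♯

We now work in the setting of Section 4. Regard $\Pi_{\rm TP}$ as a mixture of the $\Pi_k$, with $r_0=k^a/N$. The covariance $K_k$ of $\Pi_k$ has eigenvalues of order $(k/l)^a$, so
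$$
m\log\{1+c(k/m)^a\}\le\gamma_k\le Ck,\qquad m=1,\dots,N. \tag{A.4}
$$
For real $m\ge1$, let $P_{>m}$ be the projection onto the span of the $\psi_l$ with $l>m$. Since $\|\psi_l\|_\infty^2\le2/N$, every $f_0\in\mathcal S_s$ satisfies
$$
\|P_{>m}f_0\|^2\le Nm^{-2s},\qquad \|P_{>m}f_0\|_\infty^2\le Cm^{1-2s}. \tag{A.5}
$$
Put $D_k=k+Nk^{-2s}$, which is at least $k_s$, and $|b|_k^2=\sum_l(l/k)^a\langle b,\psi_l\rangle^2$.

**Lemma 4.** *For $f_0\in\mathcal S_s$, $b\in\mathbb R^N$ and $k\ge1$,*
$$
\Pi_k\big(\|h-b\|^2\le CD_k,\ \|h-b\|_\infty^2\le CkD_k/N\big)\ge\exp(-CD_k-C|b|_k^2).
$$
*If $k_s\le k\le N$, the same bound holds with $\Pi_{\rm TP}$ in place of $\Pi_k$.*

**Proof.** The matrix $\Sigma=K_k(I+K_k)^{-1}$ is circulant and has trace at most $Ck$. The symmetric set
$$
\mathcal A_0=\{f:\|f\|^2\le Ck,\ \|f\|_\infty^2\le Ck\log N/N\}
$$
therefore has probability at least $1/2$ under $N(0,\Sigma)$. This law has density $e^{(\gamma_k-\|f\|^2)/2}$ with respect to $\Pi_k$, so $\Pi_k(\mathcal A_0)\ge e^{-Ck}$.

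The Gaussian shift formula and symmetry give $\Pi_k(g+\mathcal A_0)\ge e^{-C|g|_k^2}\Pi_k(\mathcal A_0)$. Take $g=f_0-P_{>k}f_0+b$. Since $2s\le a$, we have $|g|_k^2\le2Nk^{-2s}+2|b|_k^2$. The first claim follows from (A.5) and $\log N\le D_k$.

If $k_s\le k\le N$, then $r=k^a/N$ satisfies $1/k\le r\le N^a$. The mixing law gives $[k,2k]$ mass at least $cr^{-\nu_0}e^{-(\nu_0-1)/r}\ge e^{-Ck}$. Integrating the first claim over this interval proves the second. ♯

Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. The *bump* of height $\tau>0$ and width $w\in[4,N]$ is the vector with entries $b_i=\tau\chi(i/w)$. It has at most $w$ nonzero entries, and at least $w/4$ entries equal to $\tau$.

**Lemma 5.** *Let $b$ be a bump.*

*(a) For each $p\ge0$, $\sum_ll^p\langle b,\psi_l\rangle^2\le C_p\tau^2w(N/w)^p$.*

*(b) Suppose that $w\le q$ or $w\tau\le\sigma q/2$. When $f_0=0$, an adversary can produce data that coincide with a clean sample from the regression function $b$ with probability at least $3/4$.*

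*(c) There is $c_0>0$ with the following property. Suppose that the condition in (b) holds, and that $\Pi(\|f-b\|^2\le D)\ge e^{-D}$ for some $D$ with*
$$
\log(2N)\le D\le c_0w\log(1+\tau^2/4).
$$
*Then the pointwise posterior median satisfies $R_q(\tilde f,0)\ge w\tau^2/(64N)$.*

**Proof.** (a) The $j$th cyclic difference of $b$ has squared norm at most $C_j\tau^2w^{1-2j}$. At the frequency of $\psi_l$, $l\ge2$, the difference operator has a multiplier of modulus $2\sin(\pi\lfloor l/2\rfloor/N)\ge l/N$. Choose $2j\ge p$ and use $(lw/N)^p\le1+(lw/N)^{2j}$. The term $l=1$ is at most $\tau^2w$.

(b) If $w\le q$, add $b$ to the data. Otherwise couple $N(0,\sigma^2)$ and $N(b_i,\sigma^2)$ maximally, independently for each $i$. The expected number of disagreements is at most $w\tau/(2\sigma)\le q/4$. The adversary makes these changes whenever there are at most $q$ of them.

(c) Consider clean data from $b$, and apply Lemma 3 with true function $b$, no outliers and $W=0$. For each $i$, the event $|f_i-b_i|\ge|\tilde f_i-b_i|$ has posterior probability at least $1/2$. Hence
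$$
E\Lambda(\tilde f-b)\le2\,\mathbb E\Lambda(f-b)\le CD.
$$
If $\|\tilde f\|^2\le w\tau^2/32$, at most $w/8$ entries of $\tilde f$ exceed $\tau/2$. In that case $\Lambda(\tilde f-b)\ge(w/8)\log(1+\tau^2/4)$. For small $c_0$, Markov's inequality bounds the probability of this event by $1/4$. Under the adversary in (b), we then have $\|\tilde f\|^2>w\tau^2/32$ with probability at least $1/2$. ♯

**Proof of Theorem 2.** We first show that for each fixed $z_0$, if $1\le k\le\sqrt N$ and $qk\le z_0N$, then
$$
\mathcal R_q(\Pi_k)\le C\big(k/N+k^{-2s}+kq^2/N^2\big). \tag{A.6}
$$
By the proof of Proposition 1(b) and (A.4), $K_k$ is $v$-balanced with $v=Ck/N$. Put $Q=(I+K_k)^{-1}$. The Cauchy–Schwarz inequality gives
$$
\|Qf_0\|_\infty^2\le C\sum_l\min\{1,(l/k)^{2a}\}\,l^{-2s}\le Ck^{1-2s}\le CvD_k .
$$
With the admissible variable $W=\|Qf\|_\infty/\sqrt v$, Lemma 1 gives $\log(1+H)\le C\{v(T+D_k)\}^{1/2}$. Therefore
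$$
C_0\,q\log(1+H)\le\eta T+C(D_k+vq^2).
$$
On the set in Lemma 4 with $b=0$, we have $qH\le Cq\sqrt{vD_k}\le C(D_k+vq^2)$. So Lemma 3 applies with $D=C(D_k+vq^2)$. The restrictions on $k$ and $q$ imply $vD\le C$. By (A.1), $\|h\|^2\le C(D+V)e^{C\sqrt V}$, which proves (A.6).

The choice $k=\min(N,N^2/q^2)^{1/(2s+1)}$ satisfies $1\le k\le\sqrt N$ and $qk\le N$. It makes (A.6) at most $Ck^{-2s}$, which is the upper bound in (a).

The lower bound $cN^{-2s/(2s+1)}$ is the classical bound for a Sobolev ellipsoid in Gaussian noise (Tsybakov, 2009, Chapter 3). It suffices when $q\le\sqrt N$. For $q\ge\sqrt N$, take the bump with
$$
w=N(q/N)^{2/(2s+1)},\qquad \tau=\epsilon(w/N)^{s-1/2}.
$$
For a small constant $\epsilon$, Lemma 5(a) gives $b\in\mathcal S_s$, and $w\tau=\epsilon q\le\sigma q/2$. Also $\|b\|^2/N\ge c(q/N)^{4s/(2s+1)}$.

If $R_0(\hat f,b)\le\|b\|^2/(16N)$, then $\|\hat f\|\ge\|b\|/2$ with probability at least $3/4$ on clean data from $b$. Lemma 5(b) then gives $R_q(\hat f,0)\ge\|b\|^2/(8N)$. Thus one of these two risks is at least $\|b\|^2/(16N)$, which completes (a). Under the hypothesis of (b), the bound on $R_0(\hat f,b)$ holds once $q\ge C_M\sqrt N$, which proves (b). ♯

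**Proof of Theorem 3.** It suffices to prove the upper bounds for $\mathcal R_q$ and the lower bounds for $\tilde f$.

*Step 1: few outliers.* For $\Pi_{\rm TP}$, Lemma 4 with $k=k_s$ and $b=0$ verifies (2) with $D=Ck_s$. Theorems 1 and 2(a) give the result for $q\le c\sqrt N$.

For $\Pi_{k_s}$ and $q\le N/k_s$, the upper bound is (A.6). If $q^2/N$ is bounded, the lower bound follows from Theorem 2(a). Otherwise take the bump with $w=MN/k_s$ and $\tau=\sigma q/(2w)\le1$, where $M\ge1$. By Lemmas 4 and 5(a), the prior mass condition in Lemma 5(c) holds with
$$
D=C(k_s+M^{-a}w\tau^2),\qquad\text{where }\ w\tau^2=\frac{\sigma^2k_sq^2}{4MN}.
$$
Choose $M$ large, and then require $q^2/N$ to exceed a large constant. Lemma 5(c) applies and gives the lower bound $ck_sq^2/N^2$.

By (A.6) and monotonicity of the risk in $q$, the GP result also holds for $N/k_s\le q\le z_0N/k_s$, for any fixed $z_0$.

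*Step 2: notation for many outliers.* Put $L=\log z$, where
$$
(z,\kappa)=(qk_s/N,\ k_s)\ \text{ for }\Pi_{k_s},\qquad (z,\kappa)=(q^2/N,\ qL)\ \text{ for }\Pi_{\rm TP}.
$$
Let $\omega^2=L(q\kappa/N)^a$. It remains to show that the risk is of order $q\omega^2/N$ when $z\ge z_0$, for a large constant $z_0\ge e$. In both cases $q\ge\sqrt N$, $k_s=o(q)$, $qL=o(N)$ and $z\le\omega^2\le z^{2a+1}$.

*Step 3: lower bound.* Take the bump with $w=q$ and $\tau=\epsilon\omega$, where $0<\epsilon<1$. Lemma 5(a) gives $|b|_k^2\le C\epsilon^2qL(\kappa/k)^a$. Apply Lemma 4 with $f_0=0$, taking $k=k_s$ for the GP prior and $k=\epsilon^{1/a}\kappa$ for the TP prior. For large $N$, the prior mass condition in Lemma 5(c) holds with $D=C\epsilon^{1/a}qL$.

Fix $\epsilon$ so that $D\le c_0qL/2$. If $z_0\ge16\epsilon^{-4}$, then $\log(1+\tau^2/4)\ge L/2$. Lemma 5(c) gives $R_q(\tilde f,0)\ge cq\omega^2/N$.

*Step 4: upper bound.* Let $m=\delta N/q$, where $\delta\in(0,1/4)$ will be fixed below. For large $N$ we have $m\ge1$. Until $\delta$ is fixed, the constants do not depend on it.

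Under $\Pi_k$, the entries of $P_{>m}f$ have variance at most $\varsigma_k^2=C\delta^{-a}q^{-1}(qk/N)^a$. Thus $W=\|P_{>m}f\|_\infty/\varsigma_k$ is admissible. In the inequality
$$
H\le\sqrt{2m/N}\,\|h\|+\|P_{>m}h\|_\infty,
$$
one of the two terms is at least $H/2$. If it is the first, (A.1) gives
$$
\log(1+H^2)\le8\delta T/q. \tag{A.7}
$$
If it is the second, (A.5) gives $H^2\le C+C\delta^{-a}(T/q)(qk/N)^a$.

For both priors, $k^a\le C\kappa^ae^{T/(qL)}$. This is immediate for the GP prior. For the TP prior it follows from (A.4), applied with the integer $\lceil qL\rceil$, and $\gamma_k\le T$. Since also $T/q\le Le^{T/(qL)}$, the second case implies
$$
1+H^2\le C\delta^{-a}\omega^2e^{2T/(qL)}. \tag{A.8}
$$

Suppose that $\delta\le\eta/(4C_0)$ and $z_0\ge\max(1/\delta,e^{C_0/\eta})$. Using $\log(1+H)\le1+\frac12\log(1+H^2)$, either (A.7) or (A.8) yields
$$
C_0\,q\log(1+H)\le\eta T+C_3qL,
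$$
with $C_3$ independent of $\delta$. After enlarging $C_3$, Lemma 4 with $k=k_s$ and $b=0$ verifies hypothesis (i) of Lemma 3 for $D=C_3qL$. Hence $T\le C_1C_3qL+V$.

Now fix $\delta$ so that also $8\delta C_1C_3\le1$, and then fix $z_0$. Since $z\le\omega^2$, both (A.7) and (A.8) imply $H^2\le C\omega^2e^{2V/q}$ with $C\ge1$. The first inequality in (A.1) and monotonicity of $x/\log(1+x)$ give
$$
\|h\|^2\le C(qL+V)\,\omega^2e^{2V/q}/L .
$$
For large $N$, the expectation is at most $Cq\omega^2$. ♯
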